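# Gaussian approximation of the likelihood ratio statistic for mixtures of experts, with a sharp entropy threshold for the gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the likelihood ratio test statistic (LRTS) of a mixture of experts with too many components. Under a local envelope condition and a local entropy condition, we approximate its law by that of the same statistic in a white noise model, with a polynomially small error on its natural scale. The approximation holds whether or not the LRTS is tight, and it gives a necessary and sufficient condition for tightness. We check the conditions for one-parameter exponential family experts in two settings. In the first, gates and experts are smooth on a cube and no identifiability is needed. In the second, the experts are linear and nondegenerate, and the gates are bounded below with bracketing entropy $O(\varepsilon^{-\alpha})$, $\alpha<2/3$; if there are several true experts, certain sums of gates must also be smooth. The approximation can fail at $\alpha=2/3$. For two Gaussian experts we obtain Gumbel-type and normal limits, which show that a lower bound on the gates does not imply tightness.

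**Keywords:** mixture of experts, likelihood ratio test, loss of identifiability, Gaussian approximation.

## 1 Introduction

A mixture of experts [9] describes the conditional density of a response by
$$g(y|x)=\sum_{j=1}^p\pi_j(x)\,g_j(y|x),$$
where the gates $\pi_j(x)\ge0$ sum to one. When $p$ exceeds the true number $p_0$ of experts, identifiability is lost and Wilks' theorem does not apply.

Olteanu and Rynkiewicz [16, Theorem 2] state that the LRTS then converges to the supremum of a squared truncated Gaussian process. They assume a finite-dimensional parameter and linear independence of the experts and their first two derivatives. They conclude that the LRTS is tight when the gates are bounded below. Their argument follows [5, 8, 12] and needs the normalized scores to form a Donsker class.

Tight limits are also known for analytic models with compact parameter sets [19], for modified tests in normal mixtures of regressions [10, 17], and for some nonparametric mixtures without gates [21]. Divergence is known in particular non-compact models [7, 13]. More recently, Mendes [14] proved consistency of order selection by penalized least squares, and Zhao, Greenwood and Zhang [22] gave a Wilks-type result for tests on varying coefficients. These results do not give the law of the LRTS for a general class of gates.

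We replace the limit theorem of [16] by an approximation that covers the tight and the divergent regimes together. It needs no Donsker property of the normalized scores, allows infinite-dimensional gates, has a rate, and characterizes tightness. It asks for more moments than [16]. Comparing a sample with white noise is a classical idea [15], and our main tool is a variant of the Gaussian couplings for non-centered suprema of Chernozhukov, Chetverikov and Kato [4].

Section 2 introduces the approximation and computes it for two Gaussian experts. Section 3 states the general results, which are proved in the appendix.

## 2 The model and a simple example

The observations $(X_k,Y_k)$ are i.i.d. with law $\mu$ and conditional density $g^0$. The model $\mathcal G$ is any family of mixtures of $p$ experts containing $g^0$. We assume the usual separability, so that all suprema reduce to countable ones. Write $\|\cdot\|$ for the norm of $L^2(\mu)$ and put
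$$\mathcal M=\{g/g^0-1:\ g\in\mathcal G\},\qquad \mathcal M(r)=\{f\in\mathcal M:\|f\|\le r\}.$$
The $L^2(\mu)$ bracketing entropy of a class $T$ is denoted $H_{[\,]}(\varepsilon,T)$. Positive constants $c,C$ may change from line to line.

### 2.1 Approximation of the LRTS

Let $W$ be the isonormal process on $L^2(\mu)$, that is, the centered Gaussian process with $EW(f)W(f')=\mu(ff')$. For $T\subset\mathcal M$, define
$$2\lambda_n(T)=\sup_{f\in T}\,2\sum_{k=1}^n\log\big(1+f(X_k,Y_k)\big),\qquad \Lambda_n(T)=\sup_{f\in T}\big\{2\sqrt n\,W(f)-n\|f\|^2\big\}.$$
The LRTS is $2\lambda_n=2\lambda_n(\mathcal M)$, and its white noise counterpart is $\Lambda_n=\Lambda_n(\mathcal M)$. Their scale is set by
$$w(r)=E\sup_{f\in\mathcal M(r)}|W(f)|,\qquad R_n=\min\Big\{R\ge1:\ w(r)\le\frac{\sqrt n\,r^2}{16}\ \text{ for all } r>\frac R{\sqrt n}\Big\}.$$
One may think of $R_n^2$ as an effective number of degrees of freedom, and of $R_n$ as the corresponding standard deviation.

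The Lévy distance $\mathrm{Lev}(U,V)$ is the infimum of the $\delta>0$ such that, for all $x$,
$$P(U>x+\delta)\le P(V>x)+\delta\quad\text{and}\quad P(V>x+\delta)\le P(U>x)+\delta .$$
Theorem 2 below bounds $\mathrm{Lev}(2\lambda_n/R_n,\Lambda_n/R_n)$ by $Cn^{-c}$. The two statistics then have the same limit laws under any centering and any scaling of order at least $R_n$.

### 2.2 Simple mixture of experts

Let $X$ be uniform on $[0,1]$, let $g_\theta$ be the $N(\theta,1)$ density, and let $g^0=g_0$. Consider
$$g(y|x)=q(x)g_{\theta_1}(y)+(1-q(x))g_{\theta_2}(y),\qquad \theta_1,\theta_2\in[-1,1],\quad q\in\mathcal Q,$$
where $\eta\le q\le1-\eta$ for a fixed $\eta>0$. Put $\bar q=Eq(X)$ and $h=q-\bar q$. Let $B$ be isonormal on $L^2[0,1]$ and let $Z_0,Z_1$ be standard normal, all three independent. Define
$$\Gamma_n=Z_0^2+\sup_{q\in\mathcal Q,\ \Delta\in\mathbb R}\Big\{2\sqrt n\,\Delta B(h)-n\Delta^2\|h\|^2+2vZ_1-v^2\Big\},\qquad v=\sqrt{n/2}\;\bar q(1-\bar q)\Delta^2 .$$

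**Proposition 1.** *Suppose that $H_{[\,]}(\varepsilon,\mathcal Q)\le C\varepsilon^{-\alpha}$ with $0<\alpha<2/3$. Then $R_n^2\le Cn^{\alpha/(4+\alpha)}$ and $\mathrm{Lev}(2\lambda_n/R_n,\Gamma_n/R_n)\le Cn^{-c}$. The LRTS is tight if and only if $E\sup_{q\in\mathcal Q}|B(h)|/\|h\|<\infty$, with $0/0=0$.*

#### 2.2.1 Divergence of LRTS

**Threshold gates.** Let $q_t=\frac14+\frac12\mathbf 1_{[0,t]}$, $t\in[0,1]$. Then
$$2\lambda_n-2\log\log n-\log\log\log n+\log\pi\ \xrightarrow{\ d\ }\ Z_0^2+2\mathsf G, \tag{1}$$
where $\mathsf G$ is a standard Gumbel variable independent of $Z_0$.

*Proof.* Every $\alpha>0$ is admissible, so $R_n=n^{o(1)}$ and it suffices to study $\Gamma_n$. In the time $\frac12\log\frac t{1-t}$, the process $U_t=B(h_t)/\|h_t\|$ is stationary with correlation $e^{-|\tau|}$. The Darling–Erdős limit [6, 11] says that, over a time interval of length $T\to\infty$,
$$\max U^2-2\log(2T)-\log\log T+\log\pi\xrightarrow{\ d\ }2\mathsf G .$$
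Put $z=\sqrt n\Delta\|h_t\|$ and $s_t=\sqrt n\,t(1-t)$. The expression to maximize is $2zU_t-z^2+2vZ_1-v^2$, with $v\asymp z^2/s_t$. We split the range of $t$ in three.

- The range $s_t\ge\log n$ has length $T\sim\frac12\log n$. There $v\le Cz^2/\log n$ and $\max U^2=O_P(\log\log n)$, so the supremum is $\max U^2+o_P(1)$.
- The range $1/\log n\le s_t<\log n$ has length $O(\log\log n)$. It contributes at most $\max U^2+Z_1^2=O_P(\log\log\log n)$.
- If $s_t<1/\log n$, then $\sup|B(h_t)|=o_P(n^{-1/4})$, while $\sqrt n|\Delta|\le Cn^{1/4}\sqrt v$. The contribution is $O_P(1)$.

The first range dominates and gives (1). ∎

The logistic gates $\frac14+\frac12(1+e^{-a_0-a_1x})^{-1}$, $(a_0,a_1)\in\mathbb R^2$, approximate every threshold gate at the sample points. Their LRTS therefore diverges too. This logistic model satisfies (H-1)–(H-4) of [16] and its gates are at least $1/4$. So the tightness asserted in [16] needs a further restriction on the gates.

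**Sobolev gates.** Let $q(x)=\frac12+\sum_{k\ge1}c_k\sqrt2\cos(\pi kx)$ with $\sum k^{2s}c_k^2\le\rho^2$. Here $s>3/2$, and $\rho>0$ is small enough that $|q-\frac12|\le\frac14$. Then
$$\frac{2\lambda_n-(1+\frac1{4s})D_n}{\sqrt{2D_n}}\xrightarrow{\ d\ }N(0,1),\qquad D_n=\big(32s\rho^4I^{4s}n\big)^{\frac1{4s+1}},\quad I=\int_0^\infty\frac{dx}{1+x^{2s}}. \tag{2}$$

*Proof.* By [1] we may take $\alpha=1/s$. Hence $R_n^2=O(D_n)$, and it suffices to study $\Gamma_n$. Put $z_k=\sqrt n\Delta c_k$ and $N=\rho^2\sqrt{32n}$. With $\xi_k$ i.i.d. standard normal,
$$\Gamma_n-Z_0^2=\sup\Big\{\sum_k(2z_k\xi_k-z_k^2)+2vZ_1-v^2:\ \sum_kk^{2s}z_k^2\le Nv\Big\}. \tag{3}$$
This is a concave program with a strictly feasible point. By Lagrange duality its value is the minimum over $u>0$ of the convex function
$$\sum_k\frac{\xi_k^2}{1+uk^{2s}}+\Big(Z_1+\frac{uN}2\Big)^2 .$$
Set $u=y(I/D_n)^{2s}$. Uniformly for $y\in[\frac12,2]$, this function equals
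$$D_n\Big(y^{-1/(2s)}+\frac{y^2}{4s}\Big)+\sqrt{D_n}\,E_n(y)+O_P(1),\qquad E_n(y)=\frac1{\sqrt{D_n}}\sum_k\frac{\xi_k^2-1}{1+uk^{2s}}+\frac{yZ_1}{\sqrt s}.$$
The variances of $E_n,E_n',E_n''$ are bounded on this interval, so $\sup|E_n|+\sup|E_n'|=O_P(1)$. The deterministic term has a nondegenerate minimum at $y=1$. By convexity, the global minimum is $(1+\frac1{4s})D_n+\sqrt{D_n}E_n(1)+O_P(1)$. Finally, $\int_0^\infty(1+x^{2s})^{-2}dx=(1-\frac1{2s})I$, so Lyapunov's theorem gives $E_n(1)\to N(0,2)$. ∎

#### 2.2.2 Convergence of LRTS

Keep only the first $K$ cosines in the last example. The criterion of Proposition 1 now holds. In (3) the sums are finite and $N\to\infty$, so we may take $z=\xi$ at a vanishing cost in $v$. Hence $2\lambda_n$ converges in law to $\chi^2_{K+1}+\max(Z_1,0)^2$, with independent terms.

## 3 General case

**Assumptions for the approximation of the LRTS.** There are $\alpha\in(0,2)$, $\gamma>0$ and $\kappa\in(0,1]$ with
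$$\kappa>\frac{2\gamma}{2-\alpha}, \tag{4}$$
and a function $F\ge1$ with finite moments of all orders, such that:

**A-1** Every $f\in\mathcal M$ satisfies $1/F\le1+f\le F$ and $|f|\le\|f\|^\kappa F$.

**A-2** For $0<\varepsilon\le r\le2\|F\|$, we have $1+H_{[\,]}(\varepsilon,\mathcal M(r))\le Cr^{-\gamma}(r/\varepsilon)^\alpha$.

The normalized scores $\mathcal S=\{f/\|f\|:f\in\mathcal M,\ f\neq0\}$ need not be totally bounded under these assumptions. Let $\mathcal D$ be the set of limits of $f_k/\|f_k\|$ along sequences in $\mathcal M$ with $\|f_k\|\to0$.

**Theorem 2.** *Assume A-1, A-2 and (4).*

*(i) There are $c,C>0$ such that, for all $n$,*
$$\mathrm{Lev}\big(2\lambda_n/R_n,\ \Lambda_n/R_n\big)\le Cn^{-c}.$$
*Moreover $\lambda_n=O_P(R_n^2)$ and $R_n^2\le Cn^{\gamma/(2+\gamma)}$.*

*(ii) The following are equivalent: $(\lambda_n)$ is tight; $(\Lambda_n)$ is tight; $\sup_{r>0}w(r)/r<\infty$. When they hold, $\mathrm{Lev}(2\lambda_n,\Lambda_n)\le Cn^{-c}$.*

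*(iii) Suppose that $W$ has bounded uniformly continuous paths on $\mathcal S$, and that $\mathrm{dist}(S,r^{-1}\mathcal M)\to0$ as $r\to0$ for each $S\in\mathcal D$. Then*
$$2\lambda_n\xrightarrow{\ d\ }\sup_{S\in\mathcal D}\max(W(S),0)^2\qquad(\sup\emptyset=0).$$

Part (iii) is the form of limit stated in [12, 16]. Here $\mathcal S$ only has to be pre-Gaussian.

We now give conditions that can be read from the gates and experts. Let $\nu$ be a measure on $\mathbb R$ whose Laplace transform $\hat\nu$ is finite everywhere. The experts are $g_j(y|x)=g_{m_j(x)}(y)$, where $g_m(y)=e^{my}/\hat\nu(m)$ is a density with respect to $\nu$, and all $m_j$ take values in a fixed compact interval $J$. This includes Gaussian experts with known variance, Poisson experts and binomial experts. We call the design *regular* if $X$ takes values in $[0,1]^d$ and has a density bounded below there.

**(S) Smooth gates.** The design is regular, and all $\pi_j$ and $m_j$ lie in a bounded subset of $C^s([0,1]^d)$, for an integer $s\ge2d$.

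**(R) Rough gates.** The following three conditions hold.

1. All gates are at least $\eta>0$, and they form a class with bracketing entropy $O(\varepsilon^{-\alpha})$, where $0<\alpha<2/3$.
2. The experts are linear: $m_j=\theta_j^T\phi$, with $\theta_j$ in a compact set, $\phi$ bounded, and $P(u^T\phi(X)=0)=0$ for $u\ne0$. The truth is $g^0=\sum_{i\le p_0}\pi_i^0g_{m_i^0}$, with $m_i^0=\theta_i^{0T}\phi$ and distinct $\theta_i^0$. The support of $\nu$ has at least $p+p_0$ points.
3. If $p_0\ge2$, the design is regular and $\phi$ and the $\pi_i^0$ are $C^\infty$. Moreover, let $\theta^0_{i(j)}$ be the true parameter nearest to $\theta_j$. For some $r_*>0$, the pooled gates $\sum_{j:\,i(j)=i}\pi_j$ of the mixtures in $\mathcal M(r_*)$ are bounded in every $C^s$.

**Theorem 3.** *For these exponential family experts:*

*(i) Under (S), the assumptions of Theorem 2 hold with $\alpha=\gamma=d/s$ and $\kappa=2s/(2s+d)$.*

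*(ii) Under (R), they hold with the given $\alpha$ and $\gamma=\alpha/2$.*

*(iii) The bound $\alpha<2/3$ is sharp. There is a submodel of the mixture of Section 2.2 that satisfies (R) except that $\alpha=2/3$, and for which $R_n$ is bounded but $2\lambda_n$ and $\Lambda_n$ converge to different laws along a subsequence.*

Condition (S) needs neither linear independence nor a lower bound on the gates. It covers logistic gates and generalized linear experts with compact parameter sets on a regular design, for every $p_0\le p$. In that case every $s$ is admissible, so $R_n=n^{o(1)}$ and $\mathrm{Lev}(2\lambda_n,\Lambda_n)\le Cn^{-c}$. When $p_0=1$, condition (R) asks for no smoothness of the gates, and $X$ may take values in any measurable space.

## 4 Conclusion

**Summary of the findings.** Under A-1, A-2 and (4), the law of the LRTS is given by a Gaussian optimization problem, and tightness is equivalent to $w(r)=O(r)$. A lower bound on the gates makes the Gaussian approximation valid, under (R), up to the sharp entropy exponent $2/3$. It does not prevent overfitting. In example (2) the gates are smooth and bounded below, yet any penalty of order $o(n^{1/(4s+1)})$, including every multiple of $\log n$, selects two experts instead of one with probability tending to one.

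**Limits of the results.** We have not optimized the exponent $c$. Theorem 3 does not cover experts with unknown variance, nor rough pooled gates when $p_0\ge2$.

## Appendix: Proofs

Write $S_n(f)=\sum_{k\le n}(f(X_k,Y_k)-\mu f)$. Suppose that a class $T$ satisfies $\|f\|\le\delta$ and $|f|\le b$, and put $\mathcal J=\int_0^\delta\sqrt{1+H_{[\,]}(\varepsilon,T)}\,d\varepsilon$. Then [18, Lemma 3.4.2] and Dudley's bound give
$$E\sup_T|S_n|\le C\big(\sqrt n\,\mathcal J+b\mathcal J^2/\delta^2\big),\qquad E\sup_T|W|\le C\mathcal J . \tag{5}$$
The second bound does not need $b$. We also use Gaussian concentration: $\sup_TW$ and $\sup_T|W|$ deviate from their means by more than $t\delta$, on either given side, with probability at most $e^{-t^2/2}$.

### A.1 A comparison of maxima

We use Lindeberg's method with a smoothed maximum, as in [2, 4]. The bound of [4, Theorem 3.1] is quadratic in $\log N$, whereas the exponent $2/3$ requires a linear bound. We obtain it by changing the Gaussian variance slightly and using a sign, as in the Sudakov–Fernique inequality.

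**Proposition 4.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^N$ with $|\xi_{kj}|\le b$ and $nE\xi_{kj}^2\le\sigma^2$. Let $S=\sum_k\xi_k$, let $G$ be centered Gaussian with the same covariance, and let $H\ge\max(1,\log N)$. There are absolute constants $c_0,C$ such that, for all $u\in\mathbb R^N$, $x\in\mathbb R$ and $\tau\ge bH/c_0$,*
$$P\big(\max_j(u_j+S_j)>x+3\tau\big)\le P\big(\max_j(u_j+G_j)>x\big)+CbH\Big(\frac{\sigma^2}{\tau^3}+\frac{E\max_j|G_j|}{\tau^2}\Big).$$
*The same holds with $S$ and $G$ exchanged in the two probabilities.*

*Proof.* Put $\beta=H/\tau$ and $\Phi(z)=\beta^{-1}\log\sum_je^{\beta z_j}$, so that $\max z\le\Phi(z)\le\max z+\tau$. Write $G=\sum_kG'_k$, where the $G'_k$ are i.i.d. Gaussian with the covariance of $\xi_1$.

Fix $z$, and let $\langle\cdot\rangle$ be the average over $j$ with weights proportional to $e^{\beta z_j}$. Let $v$ be one of $\xi_1$, $\sqrt{1+\epsilon}\,G_1'$ and $\sqrt{1-\epsilon}\,G_1'$, where $\epsilon\le1/2$. With $m=\langle v\rangle$ and $\tilde v_j=v_j-m$,
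$$\Phi(z+v)=\Phi(z)+m+K,\qquad K=\beta^{-1}\log(1+A),\qquad A=\langle e^{\beta\tilde v}-1-\beta\tilde v\rangle\ge0 .$$
Each variable $U\in\{m,\tilde v_j\}$ is either bounded by $2b$ or centered Gaussian with variance at most $6b^2$. Since $\beta b\le c_0\le1$, it follows that $E|U|^ke^{2\beta|U|}\le Cb^{k-2}EU^2$ for $k=3,4$.

Put $V=\langle E\tilde v^2\rangle$. Both $V$ and $Em^2$ are at most $2\sigma^2/n$. Taylor's formula and Jensen's inequality give
$$|EA-\beta^2V/2|\le C\beta^3bV,\qquad EA^2\le C\beta^4b^2V .$$
Since $A-A^2/2\le\log(1+A)\le A$, there is an absolute constant $C_1$ such that
$$|EK-\beta V/2|\le C_1\beta b\cdot\beta V/2,\qquad EK^2\le C\beta^2b^2V .$$
Choose $\epsilon=4C_1\beta b$, which is at most $1/2$ if $c_0$ is small. For the two Gaussian choices of $v$, the quantities $V$ and $Em^2$ are $1\pm\epsilon$ times their values for $\xi_1$. With the obvious notation, this gives
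$$EK_-\le EK_\xi\le EK_+ . \tag{6}$$

Let $\psi$ be a nondecreasing smooth function that rises from $0$ to $1$ on an interval of length $\tau$, with $|\psi^{(k)}|\le C\tau^{-k}$ for $k\le3$. Since $Em=0$,
$$E\psi(\Phi(z+v))=\psi+\psi'EK+\tfrac12\psi''Em^2+O\big(\tau^{-3}E|m|^3+\tau^{-2}E(|m|K+K^2)\big),$$
with $\psi$ and its derivatives evaluated at $\Phi(z)$. By Cauchy–Schwarz the remainder is $O(bH\sigma^2/(n\tau^3))$. So is the change in $\psi''Em^2$ between the three choices of $v$. The terms $\psi'EK$ are ordered by (6), because $\psi'\ge0$.

Replacing the summands one at a time, we get, with $e=CbH\sigma^2/\tau^3$,
$$E\psi\big(\Phi(u+\sqrt{1-\epsilon}\,G)\big)-e\le E\psi\big(\Phi(u+S)\big)\le E\psi\big(\Phi(u+\sqrt{1+\epsilon}\,G)\big)+e .$$
Removing $\psi$ and $\Phi$ shifts the threshold by at most $2\tau$. Removing $\sqrt{1\pm\epsilon}$ shifts it by at most $\tau$, outside an event of probability at most $\epsilon E\max_j|G_j|/\tau$. ∎

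### A.2 Local approximation

Since $F$ has all moments, there is a sequence $L=L_n=n^{o(1)}$ with $L\ge1$ and $P(F>L)\le n^{-20}$. Put $\chi=\mathbf 1\{F\le L\}$. Outside an event of probability $n^{-19}$, $\chi=1$ at all observations. Since $|f|\le F$ and $\mu f=0$, both $\|f-f\chi\|$ and $|\mu(f\chi)|$ are $O(n^{-5})$, uniformly on $\mathcal M$.

On $\mathcal M(r)$ we have $|f\chi|\le b:=Lr^\kappa$. A 1-Lipschitz map $\zeta$ with $\zeta(0)=0$ at most doubles the size of brackets. Also $\kappa>\gamma$ by (4). Hence (5) and A-2 give, for $n^{-1/2}\le r\le2\|F\|$,
$$E\sup_{\mathcal M(r)}|S_n(\zeta(f\chi))|\le CL\sqrt n\,r^{1-\gamma/2}. \tag{7}$$
Let $r_n=n^{-1/(2+\kappa)}$.

**Proposition 5.** *Let $n^{-1/2}\le r\le r_n$ and $\sigma=\sqrt n\,r$. If $\emptyset\neq T\subset\mathcal M(r)$ and $\sqrt n\,E\sup_T|W|\le\sigma^2\log n$, then*
$$\mathrm{Lev}\big(2\lambda_n(T)/\sigma,\ \Lambda_n(T)/\sigma\big)\le Cn^{-c},$$
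*where $c$ and $C$ do not depend on $r$ or $T$.*

*Proof.* Any fixed positive power of $r$, multiplied by a power of $L$, is $O(n^{-c})$. By Markov's inequality we may neglect any error whose expectation is $O(\sigma n^{-c})$.

*Expansion.* For large $n$, $b\le1/2$. On $[-b,b]$ the function $Q(z)=z-\log(1+z)$ is $2b$-Lipschitz, and $|2Q(z)-z^2|\le2bz^2$. By (7),
$$E\sup_T\Big|2\sum_k\log(1+f\chi)(X_k,Y_k)-2S_n(f\chi)+n\|f\|^2\Big|\le C\sigma L^2\big(r^{\kappa-\gamma/2}+\sqrt n\,r^{1+\kappa}\big)+Cn^{-4}.$$
This is negligible, since $\sqrt n\,r^{1+\kappa}\le r_n^{\kappa/2}$.

*Discretization.* By (4) we can choose $a>\gamma/(2-\alpha)$ with $\gamma+a\alpha<\kappa$. Put $\delta=r^{1+a}$ and $H=Cr^{-\gamma-a\alpha}$. Then
$$bH\le Cn^{-c_1},\qquad \delta\sqrt H\le Cr\,n^{-c_1}$$
for some $c_1>0$. Using $\delta$-brackets, split $T$ into nonempty cells $T_1,\dots,T_N$ with $\log N\le H$. Pick $f_j\in T_j$ and put $u_j=-n\inf_{T_j}\|f\|^2$.

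The differences $f-f_j$, with $f\in T_j$ and $j\le N$, have norm at most $\delta$. Their bracketing entropy at $\varepsilon\le\delta$ is at most $CH(\delta/\varepsilon)^\alpha$. So (5) gives
$$E\sup|S_n((f-f_j)\chi)|+\sqrt n\,E\sup|W(f-f_j)|\le C(\sqrt n\,\delta\sqrt H+bH)\le C\sigma n^{-c_1}.$$
We may therefore replace $2\lambda_n(T)$ by $\max_j(u_j+2S_n(f_j\chi))$, and $\Lambda_n(T)$ by $\max_j(u_j+2\sqrt nW(f_j))$. We may also replace $2\sqrt nW(f_j)$ by $G_j=2\sqrt nW(f_j\chi-\mu(f_j\chi))$, at an expected cost $O(n^{-9/2}\sqrt H)$.

*Comparison.* Apply Proposition 4 with $4b$ and $2\sigma$ in place of $b$ and $\sigma$, and with $\tau=\sigma n^{-c_1/4}$. Since $\sigma\ge1$ and $E\max|G_j|\le C\sigma^2\log n$, the error in probability is $O(n^{-c_1/4})$. ∎

### A.3 Proof of Theorem 2

**(i)** By (5) and A-2, $w(r)\le Cr^{1-\gamma/2}$ for $r\le2\|F\|$, and $w$ is constant beyond that point. Hence $R_n/\sqrt n\le Cn^{-1/(2+\gamma)}$, which is the stated bound on $R_n$.

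Let $T_r=\mathcal M(r)\setminus\mathcal M(r/2)$. We have $\Lambda_n(T_r)\le2\sqrt n\sup_{\mathcal M(r)}|W|-nr^2/4$. For $r>R_n/\sqrt n$, Gaussian concentration therefore gives
$$P\big(\Lambda_n(T_r)>-nr^2/16\big)\le e^{-nr^2/2048}. \tag{8}$$
Summing (8) over dyadic $r$ shows that $\Lambda_n=\Lambda_n(\mathcal M(AR_n/\sqrt n))$ outside an event of probability $Ce^{-cA^2}$, for $A\ge2$. It follows that $\Lambda_n=O_P(R_n^2)$.

Put $r_0=R_n\log n/\sqrt n$, which is less than $r_n$ for large $n$. Consider the $O(\log n)$ nonempty shells $T_r$ with $r=2^kr_0$, $k\ge1$.

If $r\le r_n$, Proposition 5 applies by the definition of $R_n$. Together with (8), it gives $P(\lambda_n(T_r)>0)\le Cn^{-c}$.

If $r>r_n$, we use $\log(1+z)\le z-z^2/(2L^2)$ for $1/L\le1+z\le L$. It gives $\mu\log(1+f\chi)\le-r^2/(10L^2)$ on $T_r$. Apply (7) with $\zeta(z)=L^{-1}\log\max(1+z,1/L)$. Markov's inequality yields
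$$P(\lambda_n(T_r)>0)\le n^{-19}+\frac{CL^4}{\sqrt n\,r^{1+\gamma/2}}\le Cn^{-c},$$
because $\gamma<\kappa$.

Since $0\in\mathcal M(r_0)$, both statistics equal their restrictions to $\mathcal M(r_0)$ outside events of probability $Cn^{-c}$. Proposition 5, applied to $\mathcal M(r_0)$ with $\sigma=R_n\log n$, gives the bound on the Lévy distance. The bound $\lambda_n=O_P(R_n^2)$ follows.

**(ii)** If $w(r)\le Cr$, then $R_n$ is bounded, and (i) gives all the assertions.

Otherwise, since $w$ is bounded, there is a sequence $r\to0$ along which $w(r)/r\to\infty$. Take $n=\lceil r^{-2}\rceil$, so that $1\le\sigma^2\le2$, and fix $K>0$. Adding one point of $\mathcal M(r)$ to a finite set raises $E\max|W|$ by at most $r$. So, for small $r$ in the sequence, there is a finite $T\subset\mathcal M(r)$ containing $0$ with
$$Kr\le E\max_T|W|\le(K+1)r .$$
By symmetry, $E\max_TW\ge Kr/2$. By concentration, $\Lambda_n(T)\ge K/2-2$ with probability at least $1-e^{-K^2/32}$. Proposition 5 applies to $T$, so $2\lambda_n(T)\ge K/2-3$ with probability at least $1-e^{-K^2/32}-o(1)$. As $K$ is arbitrary, $\Lambda_n$ and $\lambda_n$ both tend to infinity in probability along this sequence.

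**(iii)** The closure of $\mathcal S$ is compact, $W$ extends continuously to it, and $w(r)\le rE\sup_{\mathcal S}|W|$. By (ii), it suffices to find the almost sure limit of $\Lambda_n$.

The quantity $2\sqrt nW(f)-n\|f\|^2$ is at most $\max(W(f/\|f\|),0)^2$. It is positive only if $\|f\|\le2\sup_{\mathcal S}|W|/\sqrt n$. Compactness then bounds $\limsup\Lambda_n$ by the announced limit.

Conversely, let $S\in\mathcal D$ with $W(S)>0$. By hypothesis there are $f_n\in\mathcal M$ with $\sqrt nf_n\to W(S)S$. Hence $\liminf\Lambda_n\ge W(S)^2$. ∎

### A.4 Proof of Theorem 3

Take $F(y)=Ce^{C|y|}$, enlarging $C$ when necessary. Its conditional moments given $X=x$ are bounded in $x$. The bounds $1/F\le1+f\le F$ hold, and $|\partial_mg_m|/g^0\le F$ for $m\in J$. The next statement is a form of the moment comparison used for finite mixtures, as in [20].

**Proposition 6.** *Fix $K$, and let $u(y)=\sum_{j\le K}c_je^{m_jy}$ with $m_j\in J$.*

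*(a) On the support of $\nu$, $|u(y)|\le Ce^{C|y|}\int|u|\,d\nu$.*

*(b) If this support has at least $K$ points, then $|\sum_jc_jm_j^k|\le C_k\int|u|\,d\nu$ for all $k\ge0$.*

*The constants do not depend on the $c_j$ or the $m_j$.*

*Proof.* Part (a) is immediate for a finite support, so assume at least $K$ support points. The function $u$ solves $\prod_j(\frac d{dy}-m_j)u=0$. Every solution of this equation satisfies $|u^{(k)}(y)|\le C_ke^{C|y|}|v|$, where $v=(u(0),\dots,u^{(K-1)}(0))$.

A nonzero solution has at most $K-1$ real zeros, by Rolle's theorem, even when some $m_j$ coincide. Thus $\int|u|\,d\nu$ is a positive continuous function of $(m_1,\dots,m_K,v)$ on the compact set $J^K\times\{|v|=1\}$. Hence $|v|\le C\int|u|\,d\nu$, and both parts follow. ∎

**(i)** Let $f=u/g^0$, where $u(x,y)=\sum_{j\le K}c_j(x)g_{m_j(x)}(y)$ and the $c_j,m_j$ are bounded in $C^s$. For a measurable function $a$ with $|a|\le1$, put $U_a(x)=\int a(y)u(x,y)\,d\nu(y)$. These functions are bounded in $C^s$ uniformly in $a$, and $|U_a(x)|\le E(|f|\mid X=x)$.

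The Gagliardo–Nirenberg inequality on the cube and the regularity of the design give $\|U_a\|_\infty\le C\|f\|^{2s/(2s+d)}$. For each $x$, choose $a=\operatorname{sign}u(x,\cdot)$ and apply Proposition 6(a). We obtain
$$|f|\le\|f\|^{2s/(2s+d)}F. \tag{9}$$
With $u=g-g^0$, this is A-1. A bounded subset of $C^s$ has entropy $O(\varepsilon^{-d/s})$ in the uniform norm [18, Theorem 2.7.1], and $f$ is Lipschitz in $(\pi_j,m_j)$ with constant $CF$. This gives A-2. Finally, $d/s\le1/2$ implies $\kappa\ge4/5>2/3\ge2\gamma/(2-\alpha)$.

**(ii)** Apply Proposition 6(b) to $g-g^0$ at a fixed $x$, with the polynomial $P_x(m)=\prod_i(m-m_i^0(x))^2$. The true experts contribute zero, so
$$\sum_j\pi_j(x)\frac{P_x(m_j(x))}{\hat\nu(m_j(x))}\le CE(|f|\mid X=x).$$
Integrating and using $\pi_j\ge\eta$, we get $E\prod_i((\theta_j-\theta_i^0)^T\phi(X))^2\le C\|f\|$ for each $j$. By compactness and homogeneity, $E\prod_i(u_i^T\phi(X))^2\ge c\prod_i|u_i|^2$ for all vectors $u_i$. Since the $\theta_i^0$ are distinct,
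$$|\theta_j-\theta^0_{i(j)}|\le C\|f\|^{1/2}. \tag{10}$$
This is the analogue for gated mixtures of the inequality behind the $n^{-1/4}$ rate of Chen [3].

Write $f=f_1+f_2$, where
$$f_1=\sum_i\Big(\sum_{j:\,i(j)=i}\pi_j-\pi_i^0\Big)\frac{g_{m_i^0}}{g^0},\qquad f_2=\sum_j\pi_j\,\frac{g_{m_j}-g_{m^0_{i(j)}}}{g^0}.$$
By (10), $|f_2|\le C\|f\|^{1/2}F$. If $p_0=1$, then $f_1=0$ and A-1 holds with $\kappa=1/2$.

If $p_0\ge2$ and $\|f\|\le r_*$, then $\|f_1\|\le C\|f\|^{1/2}$, and (9) applies to $f_1$ for every $s$. For $\|f\|>r_*$ we use $|f|\le F$. Thus A-1 holds for every $\kappa<1/2$. With $\gamma=\alpha/2$, condition (4) reads $\kappa>\alpha/(2-\alpha)$. It can be met because $\alpha<2/3$.

It remains to check A-2. Let $r$ be small, and fix one of the finitely many assignments $j\mapsto i(j)$. Round the $\theta_j$ to precision $\varepsilon$, which costs $C\log(1/\varepsilon)$ in entropy. In $f_2$, each gate is multiplied by a function bounded by $C\sqrt rF(y)$. Brackets of size $\varepsilon/\sqrt r$ for the gates therefore give brackets of size $C\varepsilon$ for $f_2$. The functions $f_1$ have entropy $O(\varepsilon^{-\alpha/2})$, on taking $s\ge2d/\alpha$. For $\varepsilon\le r$, the total is at most
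$$C(\sqrt r/\varepsilon)^\alpha=Cr^{-\alpha/2}(r/\varepsilon)^\alpha .$$
For $r$ bounded away from zero, the global bound $O(\varepsilon^{-\alpha})$ suffices.

**(iii)** Choose integers $N_k\ge2$ with $N_{k+1}\ge N_k^5$, increasing fast enough for the requirement below. Put $n_k=N_k^4$ and $t_k=1/N_k$. The model consists of $g^0$ and, at each level $k$, the mixtures with
$$\theta_1=-\theta_2=t_k,\qquad q=\tfrac12+\tfrac14\omega,\qquad \omega=\sum_{j\le N_k}\epsilon_j\mathbf 1_{I_{kj}},\quad \epsilon_j=\pm1,$$
where $I_{kj}=((j-1)/n_k,\,j/n_k]$.

All gates of the levels with $N_k^{-3}\le\varepsilon^2$ lie in a single $\varepsilon$-bracket. The other levels contain at most $2^{1+\varepsilon^{-2/3}}$ gates. So the entropy exponent is at most $2/3$.

At level $k$, dropping the index,
$$1+f=e^{-t^2/2}\big(\cosh ty+\tfrac12\omega(x)\sinh ty\big),\qquad \|f\|^2=\cosh(t^2)-1+\tfrac14t^3\sinh(t^2)\sim\frac{t^4}2 .$$
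The parts of $f$ that are even and odd in $y$ are orthogonal. With independent standard normal variables $Z,\xi_j$,
$$\max_\epsilon W(f)=\sqrt{\cosh(t^2)-1}\,Z+\tfrac12\sqrt{\sinh(t^2)/n_k}\sum_{j\le N_k}|\xi_j| .$$
Likewise $E\max_\epsilon|W(f)|\le Ct_k^2$. Summing over levels gives $w(r)\le Cr$, so $R_n$ is bounded.

Now take $n=n_k$. The lower levels contain finitely many fixed alternatives. If $N_k$ is large enough, each of the two criteria is negative on all of them with probability at least $1-1/k$. The higher levels contribute at most $O_P(n_kt_{k+1})$ to $\lambda_n$ and $O_P(\sqrt{n_k}\,t_{k+1}^2)$ to $\Lambda_n$. Both bounds tend to zero. Hence
$$\Lambda_{n_k}\xrightarrow{\ d\ }\max\big(\sqrt2Z-\tfrac12+\sqrt{2/\pi},\ 0\big).$$

Twice the log-likelihood ratio at level $k$ is
$$\sum_i(2\log\cosh tY_i-t^2)+2\sum_i\log\big(1+\tfrac12\omega(X_i)\tanh tY_i\big).$$
The first sum is $t^2\sum(Y_i^2-1)-\frac{t^4}6\sum Y_i^4+o_P(1)$, which converges in law to $\sqrt2Z-\frac12$. The second is $t\sum\omega(X_i)Y_i+O_P(t^2N_k)$, uniformly in the signs. Its maximum is therefore
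$$\frac1{N_k}\sum_{j\le N_k}\Big|\sum_{i:\,X_i\in I_{kj}}Y_i\Big|+o_P(1).$$
The vector of cell counts is within total variation distance $N_k^{-3}$ of a vector of i.i.d. Poisson variables with mean one. Let $\mathsf P$ be such a variable. By the law of large numbers,
$$2\lambda_{n_k}\xrightarrow{\ d\ }\max\big(\sqrt2Z-\tfrac12+\sqrt{2/\pi}\;E\sqrt{\mathsf P},\ 0\big).$$
Since $E\sqrt{\mathsf P}<1$, the two limits differ. ∎

### A.5 Proof of Proposition 1

Condition (R) holds with $p_0=1$ and $\phi=1$. Theorem 2 therefore applies, and $R_n^2\le Cn^{\alpha/(4+\alpha)}\le Cn^{1/7}$.

Put $\Delta=\theta_1-\theta_2$ and $m=\bar q\theta_1+(1-\bar q)\theta_2$. In terms of the Hermite polynomials,
$$f=\sum_{k\ge1}\frac{M_k(x)He_k(y)}{k!},\qquad M_k=q\theta_1^k+(1-q)\theta_2^k .$$
In particular, $M_1=m+\Delta h$ and $M_2=m^2+\bar q(1-\bar q)\Delta^2+(\theta_1+\theta_2)\Delta h$. Define
$$\tilde f=(m+\Delta h(x))\,y+\tfrac12\bar q(1-\bar q)\Delta^2(y^2-1).$$
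Then $\|\tilde f\|\le\|f\|$. Set $Z_0=W(y)$, $B(h)=W(hy)$ and $Z_1=W((y^2-1)/\sqrt2)$. With these choices, $\Gamma_n$ is the supremum of $2\sqrt nW(\tilde f)-n\|\tilde f\|^2$ over $m,\Delta\in\mathbb R$ and $q\in\mathcal Q$.

Let
$$\Omega(r)=1+E\sup_{q\in\mathcal Q}\frac{|B(h)|}{\|h\|+\sqrt r},$$
which is finite and nonincreasing. The constraint $\|\tilde f\|\le r$ implies $|m|\le r$ and $|\Delta|\le Cr/(\|h\|+\sqrt r)$. Hence $E\sup_{\|\tilde f\|\le r}|W(\tilde f)|\le Cr\Omega(r)$ for every $r>0$.

For small $r$, the constraint also gives $|\theta_j|\le C\sqrt r$. Dudley's bound gives $E\sup_q|W(qHe_k)|\le C\sqrt{k!}$. Bounding the series term by term, we get
$$\sup_{\|\tilde f\|\le r}\|f-\tilde f\|\le Cr^{3/2},\qquad E\sup_{\|\tilde f\|\le r}|W(f-\tilde f)|\le Cr^{3/2}\Omega(r). \tag{11}$$
Thus $w(r)\le Cr\Omega(r)$ for small $r$.

For the reverse bound, condition on the first Hermite component of $W$ and use Jensen's inequality. Take first $(m,\Delta)=(cr,0)$, and then $(m,\Delta)=(0,cr/(\|h\|+\sqrt r))$. These choices lie in $\mathcal M(r)$ for small $c$, by (11). So $w(r)\asymp r\Omega(r)$ for small $r$. The tightness criterion follows from Theorem 2(ii) and monotone convergence.

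The same equivalence gives $\Omega(r)\le CR_n$ for $r\ge2R_n/\sqrt n$. So (8) also holds for the functions $\tilde f$ when $r\ge CR_n/\sqrt n$. Put $r=R_n\log n/\sqrt n$. Outside an event of probability $Cn^{-c}$, both $\Lambda_n$ and $\Gamma_n$ equal their suprema over the parameter set $\{\|\tilde f\|\le r\}$. By (11), the expected difference of these two suprema is at most
$$C\big(\sqrt n\,r^{3/2}R_n+nr^{5/2}\big)\le CR_n^{5/2}n^{-1/4}(\log n)^{5/2}\le CR_n\,n^{-1/7}(\log n)^{5/2}.$$
Markov's inequality and Theorem 2(i) complete the proof. ∎
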